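# Optimal Growth of Euclidean Orthonormal Systems and PAC Learning with the Nadaraya-Watson Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthonormal system on $[0,1)$ is Euclidean with exponent $V$ if its elements, divided by their sup norms, have uniform $\mathcal L^1$ covering numbers $O(\epsilon^{-V})$. This hypothesis has been used to derive sample sizes for the Nadaraya-Watson estimator. We show that it forces $V\ge1$, and that one of the first $s$ elements must have sup norm at least of order $s^{1/(2V)}$. For every integer $V\ge 1$, this order is attained by an explicit complete system of 2-adic ridgelets, which forms a VC graph class and has at most logarithmic Lebesgue constants. For every real $V\ge1$, it is attained up to a logarithmic factor. We then consider all Euclidean systems with exponent $V\ge 1$ and sup norms $O(k^w)$, where $w>1/(2V)$. Assume bounded responses, densities bounded away from zero, and logarithmically decaying expansion tails. The estimator with $n^{w_0}$ terms is PAC under sup norm cost for all these systems if and only if $1/w_0>2w+\max(1,2-2/V)$.

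## 1 Introduction

Sample sizes for Probably Approximately Correct (PAC) learning of functions are usually derived from a combinatorial restriction on the target class, such as the Euclidean property of Nolan and Pollard [17]. In Section 4 of [19], Qiao, Rao and Protopopescu impose this property on the *orthonormal system* used by the estimator, together with a polynomial bound on its sup norms. They conclude by asking for lower bounds under their conditions. Orthogonality keeps the elements of a system apart, whereas a Euclidean class contains few well-separated elements. In this paper we quantify this conflict and find its effect on the estimator.

Let $X$ have density $f$ on $[0,1)$, let $|Y|\le1$, and put $g(x)=E(Y|X=x)$ and $m=gf$. For an orthonormal system $\{\phi_k\}$, let $K_s(x,y)=\sum_{k\le s}\phi_k(x)\phi_k(y)$. Given an iid sample of size $n$, set

$$m_n(x)=\frac1n\sum_{i=1}^nY_iK_s(x,X_i),\qquad f_n(x)=\frac1n\sum_{i=1}^nK_s(x,X_i).$$

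The Nadaraya-Watson estimator is $g_n=m_n/f_n$, with $g_n=0$ where $f_n=0$. Unless stated otherwise, $s=s_n=\lceil n^{w_0}\rceil$ for a fixed $w_0>0$.

Suppose that $\|\phi_k\|_\infty=O(k^w)$ and that the normalized system is Euclidean with exponent $V$ and envelope 1. We obtain the following results.

(a) Such a system exists only if $V\ge1$ and $2wV\ge1$. Complete systems exist whenever $V\ge1$ and $2wV>1$, and also on the boundary $2wV=1$ when $V$ is an integer. Only the non-integer boundary points remain undecided.

(b) The boundary systems are explicit and take three values after normalization. They approximate Lipschitz functions of order $\alpha\in(0,1]$ with error $O(s^{-\alpha}\ln s)$, the same bound as for the trigonometric system.

(c) For $V\ge1$ and $2wV>1$, under the density and tail conditions of [19], the exact range of $w_0$ that works for every such system is

$$w_0<1/\gamma,\qquad \gamma=2w+\max(1,\,2-2/V).$$

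The necessity in (a) is a short packing argument; related bounds for nearly orthogonal binary classes appear in [9]. The main point is that it can be attained. Wavelets have $w=1/2$, and we know of no earlier complete system shown to be a VC graph class with $w<1/2$. The trigonometric and Chebyshev systems are listed as Euclidean in Lemma 7 of [19], but they are not (Example 3.1).

Our boundary systems are 2-adic versions of the ridgelets of Candès and Donoho [4]. Finite two-dimensional counterparts are the finite ridgelet transform [8] and the orthogonal periodic Radon transform [11]. To find their Euclidean exponent, we count the subsets of $q$ points cut out by non-archimedean convex sets in dimension $d$. Chernikov and Mennen [6] proved that these sets have VC dimension $d+1$, which gives $O(q^{d+1})$ subsets. We determine the exact maximum, which is of order $q^d$ and coincides with Cover's count [7] for real half-spaces.

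For least squares series estimators, sufficient conditions are known in terms of $\zeta_s^2=\sup_xK_s(x,x)=O(s^{1+2w})$. Newey [16] requires $s\zeta_s^2/n\to0$ for arbitrary bases. For regular bases, $\zeta_s^2/n$ need only be logarithmically small [2, 5]. The exponent $\gamma$ lies between the corresponding values $2+2w$ and $1+2w$, needs no continuity of the system, and comes with a matching example.

Section 2 contains three combinatorial lemmas. We prove (a) in Section 3, (c) in Section 4, and the approximation property in (b) in Section 5.

## 2 Preliminaries

Orthonormality refers to Lebesgue measure $\lambda$ on $[0,1)$, and $\|\cdot\|_\infty$ is the essential supremum. Systems are infinite, and we assume that $|\phi_k(x)|\le A_k=\|\phi_k\|_\infty<\infty$ at every point. Put $\psi_k=\phi_k/A_k$ and $\Phi=\{\psi_k\}$. The $s$th partial sum operator is $S_s$.

Let $N_1(\epsilon,\mathcal F,Q)$ be the number of $\mathcal L^1(Q)$ balls of radius $\epsilon$ needed to cover $\mathcal F$. A class bounded by 1 is *Euclidean with exponent $V$* if

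$$N_1(\epsilon,\mathcal F,Q)\le C_{\mathcal F}\,\epsilon^{-V}$$

for all $0<\epsilon\le1$ and all finitely supported probability measures $Q$. Thus the envelope is 1, as in Lemmas 6 and 7 of [19]. The *growth function* $\Pi_q(\mathcal F)$ is the largest number of distinct restrictions of $\mathcal F$ to $q$ points. If it is polynomially bounded, then $\mathcal F$ is a VC graph class.

The first lemma is Haussler's packing lemma [10].

**Lemma 1.** *Let $V\ge1$. A class $\mathcal F$ of $\{0,\pm1\}$-valued functions with $\Pi_q(\mathcal F)\le Cq^V$ for all $q\ge1$ is Euclidean with exponent $V$.*

**Proof:** Encode $h\in\mathcal F$ by the set $\{(x,h(x)):h(x)\ne0\}$. These sets have at most $Cq^V$ traces on $q$ points, and hence finite VC dimension $D$. An $\epsilon$-separated family of such sets has cardinality at most twice its expected number of traces on a random sample of $O(D/\epsilon)$ points ([12], proof of Lemma 5.14; [15], Lemma 1.1). This number is $O(\epsilon^{-V})$. Non-uniform measures are handled by repeating points. □

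Let $\mathbb K$ be a field with a non-archimedean absolute value, and let $\mathcal O=\{t:|t|\le1\}$. For $x\in\mathbb K^d$, write $\hat x=(1,x)$. Given a finite $\mathcal X\subset\mathbb K^d$ and $T\subseteq\mathcal X$, let $M(T)$ be the $\mathcal O$-module generated by $\{\hat x:x\in T\}$. We call $T$ *closed* if

$$T=\{x\in\mathcal X:\hat x\in M(T)\}.$$

The closed sets are precisely the traces on $\mathcal X$ of the convex sets of [6].

Every nonempty $T$ contains a *basis*, that is, a subset $B$ with linearly independent lifts and $M(B)=M(T)$. Indeed, among the subsets whose lifts form a linear basis of the span, choose one whose determinant has largest absolute value, and apply Cramer's rule.

The coloring in the next proof is adapted from Monsky [14].

**Lemma 2.** *Let $d,q\ge1$. A set of $q$ points in $\mathbb K^d$ has at most*

$$\sum_{r=0}^d\binom qr+\binom{q-1}d=2\sum_{r=0}^d\binom{q-1}r$$

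*closed subsets. If the absolute value is nontrivial, this bound is attained.*

**Proof:** A closed set is determined by a basis. Hence at most $\sum_{r\le d}\binom qr$ closed sets, including the empty one, have a basis of at most $d$ points. Let the others be $T_1,\dots,T_L$, with bases $B_1,\dots,B_L$ of $d+1$ points. Order them so that $|\det B_1|\le\dots\le|\det B_L|$, where the determinants are those of the lifts. We show that $L\le\binom{q-1}d$.

Fix $l$, and expand each $\hat x$ in the basis $B_l$, with coordinates indexed by $0,\dots,d$. The coordinates sum to 1, so their largest absolute value is at least 1. Color $x$ by the first index at which this largest value occurs. For a $(d+1)$-subset $B$ of $\mathcal X$, define $c_l(B)\in\mathbb F_2$ to be 1 exactly when $B$ has all $d+1$ colors. Clearly $c_l(B_l)=1$.

Suppose that $c_l(B)=1$. Let $\Lambda$ be the matrix whose $i$th row holds the coordinates of the point of $B$ with color $i$. Then $|\Lambda_{ik}|\le|\Lambda_{ii}|$, with strict inequality for $k<i$. The diagonal term therefore strictly dominates all other terms of $\det\Lambda$, and

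$$\frac{|\det B|}{|\det B_l|}=\prod_{i=0}^d|\Lambda_{ii}|\ge1 .$$

If equality holds, then $\Lambda$ has entries in $\mathcal O$ and unit determinant, so that $M(B)=M(B_l)$. It follows that $c_l(B_{l'})=0$ for $l'<l$. Hence $c_1,\dots,c_L$ are linearly independent over $\mathbb F_2$.

Any set of $d+2$ points has either zero or two fully colored $(d+1)$-subsets. Fix $x_0\in\mathcal X$. For $B$ not containing $x_0$, we obtain

$$c_l(B)=\sum_{x\in B}c_l\big((B\setminus\{x\})\cup\{x_0\}\big).$$

Thus all $c_l$ lie in a space of functions that are determined by their values on the $\binom{q-1}d$ sets containing $x_0$. This proves the bound.

For sharpness, take $x_i=(t_i,t_i^2,\dots,t_i^d)$ with $|t_1|>\dots>|t_q|$. Any $d+1$ lifts are independent, so all sets of at most $d$ points are closed. For $i_1<\dots<i_d<q$, consider the closed set with basis $\{x_{i_1},\dots,x_{i_d},x_q\}$. By Lagrange interpolation, the coordinate of $\hat x_i$ along $\hat x_q$ is

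$$\prod_{r=1}^d\frac{t_i-t_{i_r}}{t_q-t_{i_r}}.$$

Its absolute value exceeds 1 if $i<i_d$ and $i$ is not one of the $i_r$. So the $d$ smallest indices in this closed set are $i_1,\dots,i_d$, and we obtain $\binom{q-1}d$ further closed sets. □

For non-integer exponents we use sparse random matrices. Random set systems with fractional growth exponents are studied in [3].

**Lemma 3.** *Let $V\ge1$. For all large $N$, with $p=N^{-1/V}$, there are step functions $h_1,\dots,h_N:[0,1)\to\{0,\pm1\}$ of mean zero such that*

$$\Big|\int h_ih_l\,d\lambda-p\,1_{\{i=l\}}\Big|\le N^{-5},\qquad \Pi_q(\{h_1,\dots,h_N\})\le Cq^V\quad(q\ge1),$$

*where $C$ depends only on $V$.*

**Proof:** For $V=1$, take sign functions of mean zero on $N$ disjoint intervals of length $1/N$.

Let $V>1$. Take a matrix with $N$ rows and $N^{11}$ columns whose entries are independent, equal to $1$ and $-1$ with probability $p/2$ each, and zero otherwise. By Hoeffding's inequality, with probability at least $1-2N^2e^{-N/2}$ all averaged inner products of rows are within $N^{-5}$ of their expectations.

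Put $t=\lfloor V\rfloor+1$ and $\beta=t-V>0$. Call a row *heavy* for a set of $q$ columns if it has at least $t$ nonzero entries there. This has probability at most $(qp)^t$, and $N(qp)^t=q^V(qp)^\beta$. Let $q<1/p$, $D\ge e^2$ and $R=\lceil Dq^V\rceil$. The probability that some $q$ columns have at least $R$ heavy rows is at most

$$N^{11q}\Big(\frac{eN(qp)^t}{R}\Big)^R\le\exp\Big(11q\ln N-Dq^V\Big(1+\beta\ln\frac1{qp}\Big)\Big).$$

If $q\le p^{-1/2}$, then $\ln(1/(qp))\ge(\ln N)/(2V)$. Otherwise, $q^{V-1}\ge N^{(V-1)/(2V)}\ge\frac{V-1}{2V}\ln N$. In both cases the probability is at most $N^{-q}$, once $D$ is large in terms of $V$.

Hence, for large $N$, some matrix has the required inner products and fewer than $\lceil Dq^V\rceil$ heavy rows for every set of $q<1/p$ columns. The other rows have at most $\sum_{i\le\lfloor V\rfloor}(2q)^i$ restrictions to these columns. For $q\ge1/p$, there are only $N\le q^V$ rows altogether.

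Finally, let the vector $(h_1,\dots,h_N)$ equal each column, and the negative of each column, on an interval of length $1/(2N^{11})$. □

## 3 Main Result

We consider the following conditions from [19].

**Ia** $A_k\le u_2k^w$ for all $k$ and some $u_2>0$.

**Ib** $\Phi$ is Euclidean with exponent $V$ and constant $C_\Phi$.

The lower bound on $A_k$ that is also required in [19] is automatic, since $A_k\ge1$.

**Theorem 4.** *(i) If an orthonormal system satisfies* **Ib***, then $V\ge1$ and*

$$\max_{k\le s}A_k\ge\tfrac12\,(s/C_\Phi)^{1/(2V)}\qquad\text{for all } s.$$

*(ii) For every integer $d\ge1$, there is a complete orthonormal system satisfying* **Ib** *with $V=d$, such that $\Phi$ is a $\{0,\pm1\}$-valued VC graph class and*

$$2^{-1/2}k^{1/(2d)}\le A_k\le k^{1/(2d)}\qquad\text{for all } k.$$

*(iii) For every real $V\ge1$, there is a complete orthonormal system satisfying* **Ib** *with $A_k=O(k^{1/(2V)}\ln 2k)$.*

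**Proof of (i):** If $k\ne l$ and $A_k,A_l\le A$, then

$$\int|\psi_k-\psi_l|\,d\lambda\ge\frac12\int(\psi_k-\psi_l)^2d\lambda=\frac{A_k^{-2}+A_l^{-2}}2\ge A^{-2}.$$

For any finite family of such functions, the law of large numbers gives a finitely supported $Q$ under which all pairwise distances exceed $A^{-2}/2$. Consequently, at most $C_\Phi(4A^2)^V$ indices satisfy $A_k\le A$. This gives the stated bound, and also shows that $\|\psi_k\|_2\to0$.

The sets $E_k=\{|\psi_k|>3/4\}$ have positive measure. We may therefore choose $k_1<k_2<\cdots$ with

$$\lambda\{|\psi_{k_j}|>1/4\}<2^{-j}\min_{i<j}\lambda(E_{k_i})\qquad(j\ge2).$$

There is then $x_i\in E_{k_i}$ with $|\psi_{k_j}(x_i)|\le1/4$ for all $j>i$. Under the uniform measure on $x_1,\dots,x_q$, the functions $\psi_{k_1},\dots,\psi_{k_q}$ have pairwise distances greater than $1/(2q)$. Thus $q\le C_\Phi(4q)^V$ for all $q$, and $V\ge1$. □

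**Proof of (ii):** Let $x=\sum_{i\ge1}\varepsilon_i2^{-i}$ be the binary expansion of $x$, terminating when possible. Define a vector $z=z(x)$ of 2-adic integers by

$$z_r=\sum_{l\ge0}\varepsilon_{ld+r}2^l,\qquad r=1,\dots,d.$$

The residue classes of $z$ modulo $2^j$ correspond to the dyadic intervals of length $2^{-jd}$.

For $j\ge1$, let $D_j$ consist of those $a\in(\mathbb Z/2^j)^d$ that have an odd coordinate and whose first odd coordinate equals 1. For $a\in D_j$ and $0\le b<2^{j-1}$, define the *ridgelet of level $j$* by

$$\phi_{j,a,b}(x)=2^{(j-1)/2}\cdot\begin{cases}1&\text{if } a\cdot z\equiv b\pmod{2^j},\\-1&\text{if } a\cdot z\equiv b+2^{j-1}\pmod{2^j},\\0&\text{otherwise.}\end{cases}$$

Put $\phi_1=1$, and list the ridgelets after it level by level.

For fixed $j$ and $a$, the residue $a\cdot z$ is uniformly distributed modulo $2^j$. Hence the functions $\phi_{j,a,b}$ have norm one and disjoint supports. Their complex span consists of all $F(a\cdot z)$ with $F$ defined modulo $2^j$ and $F(y+2^{j-1})=-F(y)$. This is also the span of the characters

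$$\exp(2\pi i\,\xi\cdot z/2^j),\qquad \xi=ta,\quad t\text{ odd}.\tag{3.1}$$

Each $\xi\in(\mathbb Z/2^j)^d$ with an odd coordinate has exactly one representation $ta$ with $a\in D_j$ and $t$ odd modulo $2^j$. The remaining frequencies span the functions of $z$ modulo $2^{j-1}$.

By induction, $\phi_1$ and the levels up to $j$ form an orthonormal basis of the step functions on dyadic intervals of length $2^{-jd}$. The system is therefore complete. Level $j$ occupies the indices $2^{(j-1)d}<k\le2^{jd}$, where $A_k=2^{(j-1)/2}$. This gives the bounds on $A_k$.

It remains to bound the growth function. Fix $q$ points, and identify them with their images under the injective map $z$ into $\mathbb Q_2^d$. Represent $a$ by an integer vector, and consider the linear functional with

$$\ell(\hat z)=(a\cdot z-b)/2^{j-1}.$$

The normalized ridgelet equals $(-1)^{\ell(\hat z)}$ when $\ell(\hat z)\in\mathbb Z_2$, and vanishes otherwise. Let $T$ be the trace of its support on the $q$ points. Since $\ell$ maps $M(T)$ into $\mathbb Z_2$, the set $T$ is closed. Moreover, $\ell$ modulo 2 is determined on $M(T)$ by its values on a basis of $T$, so each closed set carries at most $2^{d+1}$ sign patterns. Lemma 2 gives

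$$\Pi_q(\Phi)\le1+2^{d+2}\sum_{r=0}^d\binom{q-1}r=O(q^d).\tag{3.2}$$

Hence $\Phi$ is a VC graph class, and Lemma 1 yields **Ib** with $V=d$. □

For part (iii) we need the following lemma. Its property (c) is used only in Section 4. The completion step follows the classical idea of mixing missing functions with known ones (see [18]).

**Lemma 5.** *Let $V\ge1$, and let $a_j\ge j2^{j/(2V)}$ for all large $j$. Write $N=2^j$, $p=N^{-1/V}$, and*

$$T_j=\{-p,p\}^N\cup\{\pm(1,\dots,1)\}.$$

*For some $j_0$, there are disjoint intervals $I_j$, $j\ge j_0$, and a complete orthonormal system of step functions satisfying* **Ib***. It consists of $\phi_1=1$, a block of $N$ functions supported in $I_j$ for each $j\ge j_0$, and extra functions. Moreover:*

*(a) The functions in block $j$ have sup norm at most $2a_j$ and index at most $4N$. If $j>j_0$, their index is at least $N/2$.*

*(b) An extra function $\phi_k$ has $A_k\le k^{1/(2V)}$, and vanishes on $I_j$ whenever $k\le2^{j^2}$.*

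*(c) There is $\theta_j:[0,1)\to\Re^N$ with mean zero and $\|\theta_j(y)\|_2\le2a_j\sqrt N$, such that $\int\theta_j\theta_j^Td\lambda$ has eigenvalues in $[1/2,2]$. For each $v\in T_j$, there is a subinterval of $I_j$ such that, for $x$ in this subinterval and all $y$,*

$$\sum_{\phi_k\text{ in block }j}\phi_k(x)\phi_k(y)=a_j\langle v,\theta_j(y)\rangle .$$

**Proof:** *The blocks.* Let $I_j$ consist of two adjacent intervals $P_j$ and $J_j$, of lengths $1/(a_j^2p)\le j^{-2}$ and $N^{-4}a_j^{-2}$. For large $j_0\ge2$, the intervals $I_j$ can be placed consecutively to fill $[0,c)$ with $c\le1/2$.

Define $h:[0,1)\to\Re^N$ as follows. On $P_j$, it is a rescaled copy of the vector in Lemma 3. On $J_j$, it takes the values $v\in T_j$ on subintervals of equal length. Elsewhere it vanishes. Then $h$ has mean zero, and every component has sup norm 1.

Put $G=a_j^2\int hh^Td\lambda$. Each entry of $G-I$ is at most $2N^{-4}$ in absolute value. In operator norm, therefore,

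$$\|G-I\|\le2N^{-3},\qquad\|G^{-1/2}-I\|\le2N^{-3}.$$

Let block $j$ consist of the components of $a_jG^{-1/2}h$, which are orthonormal and have mean zero. Property (c) holds with $\theta_j=a_jG^{-1}h$, since $\int\theta_j\theta_j^Td\lambda=G^{-1}$.

Each component of $G^{-1/2}h$ is uniformly within $2N^{-2}$ of the corresponding $h_i$. This gives the sup norm bound in (a). It also shows that the normalized block function is uniformly within $4N^{-2}\le p$ of $h_i$. Hence it is within $2p$ of the function $h_i^0$ obtained from $h_i$ by replacing the values $\pm p$ by zero.

The functions $h_i^0$ of one block agree on $J_j$ and vanish outside $I_j$. If $q_j$ of $q$ given points lie in $I_j$, then all blocks together give at most $1+\sum_jCq_j^V\le1+Cq^V$ restrictions. By Lemma 1, the family of all $h_i^0$ is Euclidean with exponent $V$. An $\epsilon/2$-cover of it is an $\epsilon$-cover of the normalized blocks with $2p\le\epsilon/2$. The remaining blocks contain fewer than $2(4/\epsilon)^V$ functions. So the normalized block functions form a Euclidean class with exponent $V$.

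*Completion.* Let $\mathcal H$ be the set of Haar functions of mean zero on $[c,1)$. Let $W$ be the orthogonal complement of $1$, the blocks and $\mathcal H$. An element of $W$ is a function on $[0,c)$ orthogonal to the blocks, extended to $[c,1)$ by the constant that makes its mean zero.

Step functions supported in finitely many $I_j$ are dense in $\mathcal L^2[0,c)$. Subtracting their projections on the blocks preserves this form. Gram-Schmidt orthogonalization therefore gives an orthonormal basis $e_1,e_2,\dots$ of $W$ consisting of step functions, each of which vanishes on all but finitely many $I_j$.

Choose distinct $\chi_i\in\mathcal H$ with $\|\chi_i\|_\infty\ge2^i\|e_i\|_\infty$. The extra functions are $(\chi_i\pm e_i)/\sqrt2$ and the unused elements of $\mathcal H$. They make the system complete.

After normalization, $\chi_i\pm e_i$ is uniformly within $2^{1-i}$ of $\chi_i/\|\chi_i\|_\infty$. The normalized Haar functions are Euclidean with exponent 1, by Theorem 4(ii) with $d=1$. An $\epsilon/2$-cover of them is an $\epsilon$-cover of all but $O(\ln(2/\epsilon))$ normalized extra functions. This proves **Ib**.

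*Ordering.* Enumerate the extra functions, and give the $r$th one an index $k_r\ge4r$. Choose these indices increasing and so large that (b) holds. Fill the remaining indices greater than 1 with the blocks, in order. At least $2N$ of the first $4N$ indices are then available for blocks, while the blocks up to $j$ contain fewer than $2N$ functions. Also, $N-2^{j_0}$ block functions precede block $j$. This proves (a). □

**Proof of Theorem 4(iii):** Apply Lemma 5 with $a_j=j2^{j/(2V)}$, and use (a) and (b). □

**Example 3.1:** By part (i), no uniformly bounded orthonormal system is Euclidean. In particular, the functions $\cos kx$ do not form a Euclidean class. Since $T_k(\cos x)=\cos kx$, neither do the Chebyshev polynomials. Thus Lemma 7(a) and (c) of [19] do not hold.

**Example 3.2:** For $d=1$, the ridgelets form the Haar system. For general $d$, the first $2^d$ of them are Walsh functions. Part (ii) thus gives a sequence of complete systems between these two, each with the smallest order of growth allowed by its Euclidean exponent.

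**Remark 3.1:** Condition **Ib** is stated in [19] with an integrable envelope $H$. The bound on $\max_{k\le s}A_k$ persists in that form, with a different constant. Choosing $Q$ also to satisfy $QH\le2\int H\,d\lambda$ shows that at most $C_\Phi(8A^2\int H\,d\lambda)^V$ indices have $A_k\le A$.

## 4 Number of Terms

We now impose the following conditions from [19] on the distribution, together with $|Y|\le1$.

**IIb** $f\ge u>0$.

**IIc** For some $C_1,\eta>0$ and all $s\ge2$,

$$b_s=\max(\|f-S_sf\|_\infty,\ \|m-S_sm\|_\infty)\le C_1(\ln s)^{-\eta}.$$

Taking $s=2$ shows that $f\le U=A_1^2+A_2^2+C_1(\ln2)^{-\eta}$. Put

$$\kappa=\max(1/2,\,1-1/V),\qquad\gamma=2w+2\kappa .$$

**Theorem 6.** *(i) Assume* **Ia***,* **Ib***,* **IIb***,* **IIc** *and $|Y|\le1$, and let $0<w_0<1/\gamma$. If $0<\epsilon\le1$, $n\ge2$ and $b_{s_n}\le u\epsilon/8$, then*

$$P(\|g_n-g\|_\infty>\epsilon)\le\frac{C(\ln n)^2}{u\epsilon\,n^{(1-\gamma w_0)/2}},$$

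*where $C$ depends only on $U,u_2,w,C_\Phi,V$. In particular, for every $\epsilon$ and $\delta$, a finite sample size makes this probability less than $\delta$ for all these distributions.*

*(ii) Let $V\ge1$ and $w>1/(2V)$. There are $\epsilon_0>0$ and a complete orthonormal system with $\phi_1=1$, satisfying* **Ia** *and* **Ib***, with the following property. Let $X$ be uniform, and let $Y$ be an independent fair $\{0,1\}$-valued variable. For every fixed $w_0\ge1/\gamma$ and all large $n$,*

$$P(\|g_n-g\|_\infty>\epsilon_0)\ge1/4000 .$$

In (ii), $f=1$ and $g=1/2$. Thus $b_s=0$ for all $s$, and the classes of densities and regressions may be taken to be singletons.

We use the identity

$$g_n-g=\frac{(m_n-m)-g(f_n-f)}{f_n}.$$

For $\epsilon\le1$, it shows that

$$\max(\|m_n-m\|_\infty,\|f_n-f\|_\infty)\le u\epsilon/4\quad\Longrightarrow\quad\|g_n-g\|_\infty<\epsilon.\tag{4.1}$$

We also need two published results.

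1. A set $\sigma$ is *$t$-shattered* by a class $\mathcal T$ if there is a function $h$ on $\sigma$ such that, for each $\tau\subseteq\sigma$, some member of $\mathcal T$ is at most $h$ on $\tau$ and at least $h+t$ on $\sigma\setminus\tau$. Let $\mathrm{vc}(\mathcal T,t)$ be the largest size of such a set. If $\mathcal T$ is bounded by 1, its $\mathcal L^2(\mu)$ covering numbers satisfy $\ln N_2(t,\mathcal T,\mu)\le K\,\mathrm{vc}(\mathcal T,ct)\ln(2/t)$ for every probability measure $\mu$ and $0<t<1$. Here $K,c>0$ are absolute constants ([13], Theorem 1).

2. If $M_i$ are independent positive semidefinite $s\times s$ matrices of norm at most $L$, then $E\|\sum M_i\|\le(e-1)\|\sum EM_i\|+L\ln s$ ([20], Theorem 5.1.1).

**Proof of Theorem 6(i):** Consider the dual class

$$\mathcal T=\{(\psi_k(x))_{k\le s}:x\in[0,1)\},$$

viewed as a class of functions on $\{1,\dots,s\}$. We bound its shattering dimension by a duality argument in the manner of Assouad [1].

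Suppose that $\sigma$ is $t$-shattered, with $t\le1$. Let $Q$ be uniform on the $2^{|\sigma|}$ points $x$ that witness this. Take distinct $k,l\in\sigma$ with $h(k)\ge h(l)$. On a quarter of these points, $\psi_k\ge h(k)+t$ and $\psi_l\le h(l)$. Hence $Q|\psi_k-\psi_l|\ge t/4$, and **Ib** gives $|\sigma|\le C_\Phi(9/t)^V$. For the uniform measure $\mu$ on $\{1,\dots,s\}$, the first cited result yields

$$\ln N_2(t,\mathcal T,\mu)\le Ct^{-V}\ln(2/t).\tag{4.2}$$

Write $\phi=(\phi_1,\dots,\phi_s)^T$, $D=\mathrm{diag}(A_1,\dots,A_s)$ and $A=u_2s^w$. Let $\sigma_i$ be independent random signs. Symmetrization [21] gives

$$E\|m_n-S_sm\|_\infty\le\frac2nE\sup_{v\in\mathcal T}|\langle\xi,v\rangle|,\qquad\xi=\sum_{i=1}^n\sigma_iY_iD\phi(X_i).$$

Let $\Gamma=\|\sum_i\phi(X_i)\phi(X_i)^T\|$. Conditionally on the sample, $\langle\xi,v\rangle$ is sub-Gaussian with variance parameter at most $A^2\Gamma\|v\|_2^2$, and $E_\sigma\|\xi\|_2\le A\sqrt{\Gamma s}$.

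Apply Dudley's chaining bound [21] down to the $\mathcal L^2(\mu)$ scale $\alpha=s^{-1/V}$, and bound the remainder by $\alpha\sqrt s\,\|\xi\|_2$. By (4.2),

$$E_\sigma\sup_{v\in\mathcal T}|\langle\xi,v\rangle|\le CA\sqrt\Gamma\Big(\sqrt s+\alpha s+\sqrt s\int_\alpha^1t^{-V/2}\sqrt{\ln(2/t)}\,dt\Big)\le CA\sqrt\Gamma\,s^\kappa(\ln2s)^{3/2}.$$

The last step uses $t^{-V/2}\le t^{-1}\max(1,\alpha^{1-V/2})$ on $[\alpha,1]$.

Since $\|E\phi(X)\phi(X)^T\|\le U$ and $\|\phi(X)\|_2^2\le sA^2$, the second cited result gives $E\Gamma\le2Un+sA^2\ln s$. As $2w+\kappa+1/2\le\gamma$, we conclude that

$$E\|m_n-S_sm\|_\infty\le C(\ln2s)^2\Big(\sqrt{s^\gamma/n}+s^\gamma/n\Big).$$

The same bound holds for $f_n-S_sf$, by taking $Y=1$. Now put $s=s_n$, apply Markov's inequality at the level $u\epsilon/8$, and use (4.1). □

**Proof of Theorem 6(ii):** Apply Lemma 5 with $a_j=2^{jw}$. The resulting system satisfies **Ia** and **Ib**.

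Given a large $n$, choose $N=2^j$ with $n^{1/\gamma}/8<N\le n^{1/\gamma}/4$, and write $a=a_j$ and $\theta=\theta_j$. Then $4N\le s_n\le2^{j^2}$. Among the first $s_n$ functions, only $\phi_1$ and block $j$ are nonzero on $I_j$, and the whole block is present. Put $\sigma_i=2Y_i-1$, let $\bar\sigma$ be their average, and define

$$Z=\frac1n\sum_{i=1}^n\sigma_i\theta(X_i),\qquad Z'=\frac1n\sum_{i=1}^n\theta(X_i).$$

On the subinterval belonging to $v\in T_j$, Lemma 5(c) gives

$$2m_n-f_n=\bar\sigma+a\langle v,Z\rangle,\qquad f_n=1+a\langle v,Z'\rangle .$$

Introduce the norm

$$\|y\|_*=\max_{v\in T_j}\langle v,y\rangle=\max\Big(p\sum_i|y_i|,\ \Big|\sum_iy_i\Big|\Big).$$

If $\|g_n-1/2\|_\infty\le\epsilon<1/2$, then $f_n\ne0$ and $|2m_n-f_n|\le2\epsilon|f_n|$ on all these subintervals. Since $T_j$ is symmetric, this implies

$$a\|Z\|_*\le2\epsilon\,(1+a\|Z'\|_*).\tag{4.3}$$

Let $\Delta=\max(pN,\sqrt N)/\sqrt n=N^\kappa/\sqrt n$. Both $Z$ and $Z'$ are centered, with covariance at most $2I/n$. Hence $E\|Z\|_*^2$ and $E\|Z'\|_*^2$ are at most $4\Delta^2$.

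For a lower bound, fix a unit vector $e$, and put $\xi_i=\sigma_i\langle e,\theta(X_i)\rangle$ and $S=\sum_i\xi_i$. We have $1/2\le E\xi_i^2\le2$ and $\xi_i^2\le4a^2N\le4N^\gamma\le4n$. Thus $ES^2\ge n/2$ and $ES^4\le20n^2$, and Hölder's inequality gives

$$E|S|\ge\frac{(ES^2)^{3/2}}{(ES^4)^{1/2}}\ge\frac{\sqrt n}{13}.$$

Taking for $e$ the coordinate vectors and $(1,\dots,1)/\sqrt N$, we obtain $E\|Z\|_*\ge\Delta/13$. The Paley-Zygmund and Chebyshev inequalities now give

$$P(\|Z\|_*\ge\Delta/26)\ge1/2704,\qquad P(\|Z'\|_*>200\Delta)\le10^{-4}.$$

So, with probability at least $1/4000$, both $\|Z\|_*\ge\Delta/26$ and $\|Z'\|_*\le200\Delta$ hold. Also, $a\Delta=(N^\gamma/n)^{1/2}\ge8^{-\gamma/2}$. On this event, (4.3) requires $1/26\le2\epsilon(8^{\gamma/2}+200)$. This fails for $\epsilon=\epsilon_0=1/\big(53(8^{\gamma/2}+200)\big)$. □

**Remark 4.1:** Theorem 5 of [19] asserts PAC learnability when $2w_0(w_0+w)<1$, independently of $V$. For $w=1/2$ and $V=4$, this allows every $w_0<1/2$. The exact range is $w_0<2/5$, so that theorem does not hold as stated. The thresholds $\epsilon/s_k$ in the union bound of its Lemma 6 sum to more than $\epsilon$. For other parameters, the range in [19] can be enlarged when responses are bounded. For example, $w=1/3$ and $V=2$ allow every $w_0<3/5$.

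**Remark 4.2:** Theorem 6(i) does not require the regression class to be Euclidean. Theorem 6(ii) shows that this requirement would not enlarge the range. Part (ii) is a lower bound for this estimator, not for all learning methods.

## 5 Lipschitz Functions

The systems of Lemma 5 are designed as extreme cases. We now show that the ridgelets also have good approximation properties, when they are suitably ordered within each level.

Split $D_j$ according to the position $r$ of the first odd coordinate. With $\mathbf e_r$ denoting the $r$th unit vector, the $r$th part is the coset $\mathbf e_r+H_r$, where

$$H_r=\{a\in(\mathbb Z/2^j)^d:\ a_r=0,\ a_i\text{ even for } i<r\}.$$

Choose subgroups $\{0\}=H^0\subset\dots\subset H^h=H_r$, each of index 2 in the next, and elements $v_i\in H^i\setminus H^{i-1}$. List the vectors $\mathbf e_r+\sum_i\varepsilon_iv_i$, with $\varepsilon_i\in\{0,1\}$, in increasing order of $\sum_i\varepsilon_i2^{i-1}$. By binary expansion of its length, every initial segment of this list is a disjoint union of at most $\max(h,1)\le jd$ cosets of subgroups of $H_r$.

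Order level $j$ first by $r$, then by this list, and then by $b$.

**Lemma 7.** *In this order, for all $s\ge2$, the ridgelets satisfy*

$$\|S_s\|_{\mathcal L^\infty\to\mathcal L^\infty}\le\log_2s+2d+1,\qquad K_s(x,x)\le2^ds .$$

*If $|F(x)-F(y)|\le L|x-y|^\alpha$ on $[0,1)$, with $0<\alpha\le1$, then*

$$\|F-S_sF\|_\infty\le L\,(\log_2s+2d+2)\,(2^d/s)^\alpha.\tag{5.1}$$

**Proof:** Let $2^{(j-1)d}<s\le2^{jd}$. The levels up to $j$ span the step functions on $2^{jd}$ equal intervals. Hence $K_s(x,x)\le2^{jd}\le2^ds$.

Consider the ridgelets whose direction lies in a coset $a+H$, where $a\in\mathbf e_r+H_r$ and $H$ is a subgroup of $H_r$. By (3.1), they span the characters with frequencies in

$$\{t(a+v):t\text{ odd},\ v\in H\}=a+H',$$

where $H'$ is the subgroup generated by $2a$ and $H$. The sum of the characters in a subgroup is nonnegative and has mean one. So the projection on this span is a convolution with a kernel of $\mathcal L^1$ norm one, and has norm at most 1 on $\mathcal L^\infty$.

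The projection on any set of ridgelets with the same $j$ and $a$ also has norm at most 1. Indeed, their supports are disjoint, and each satisfies $\|\phi\|_1\|\phi\|_\infty=1$.

Now $S_s$ is the sum of the following operators:

- the conditional expectation given by $\phi_1$ and the levels below $j$;
- at most $d-1$ projections for completed parts of $D_j$;
- at most $jd$ projections for cosets in the current part;
- one projection for the current direction.

Its norm is therefore at most $jd+d+1\le\log_2s+2d+1$.

Finally, $S_s$ reproduces the step functions on dyadic intervals of length $2^{-(j-1)d}\le2^d/s$. One of these approximates $F$ within $L(2^d/s)^\alpha$, and (5.1) follows. □

In particular, **IIc** holds whenever $f$ and $m$ are Lipschitz of some positive order. The resulting sample size is polynomial.

**Corollary 8.** *Let $|Y|\le1$, $0<u\le f\le U$ and $0<\epsilon,\delta\le1$. Suppose that $f$ and $m$ satisfy the Lipschitz condition of Lemma 7. Choose $s\ge2$ so that the right side of (5.1) is at most $u\epsilon/8$. Then the ridgelet estimator with $s$ terms satisfies $P(\|g_n-g\|_\infty>\epsilon)\le\delta$ for*

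$$n\ge\frac{2^{d+8}Us}{u^2\epsilon^2}\,\ln\frac{2^{d+2}s}\delta .$$

**Proof:** The functions $m_n-S_sm$ and $f_n-S_sf$ are constant on each of at most $2^ds$ fixed intervals. By Lemma 7, $|K_s|\le2^ds$ and $EK_s(x,X)^2\le2^dUs$. For $t\le1$, Bernstein's inequality and a union bound show that either function exceeds $t$ in sup norm with probability at most

$$2^{d+2}s\,\exp\Big(-\frac{nt^2}{2^{d+2}Us}\Big).$$

Take $t=u\epsilon/8$ and apply (4.1). □

**Remark 5.1:** For fixed $d,L,u,U$, the sample size in Corollary 8 is $\epsilon^{-2-1/\alpha}$ up to factors logarithmic in $1/\epsilon$ and $1/\delta$. Its exponent does not depend on $d$.

## 6 Conclusions

Orthonormal systems that are Euclidean with exponent $V$ have sup norm growth exponent at least $1/(2V)$. This exponent is optimal for every real $V\ge1$, even among complete systems. For integer $V$, the 2-adic ridgelets attain the exact order while retaining good uniform approximation of Lipschitz functions. For $w>1/(2V)$, bounded responses, and conditions **IIb** and **IIc**, the hypotheses **Ia** and **Ib** guarantee PAC learning with $n^{w_0}$ terms precisely when $1/w_0>2w+\max(1,2-2/V)$.

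Several questions remain. We do not know whether the logarithm in Theorem 4(iii) can be removed for non-integer $V$. Our extremal systems consist of step functions, and it would be useful to have smooth ones with the same growth and approximation properties. Finally, the example in Theorem 6(ii) requires $2wV>1$, so the exact range of $w_0$ on the boundary $2wV=1$ is not determined here.

## References

1. P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33(3):233–282, 1983.
2. A. Belloni, V. Chernozhukov, D. Chetverikov, and K. Kato. Some new asymptotic theory for least squares series: Pointwise and uniform results. *Journal of Econometrics*, 186:345–366, 2015.
3. B. Bukh and X. Goaoc. Shatter functions with polynomial growth rates. *SIAM Journal on Discrete Mathematics*, 33:784–794, 2019.
4. E. J. Candès and D. L. Donoho. Ridgelets: A key to higher-dimensional intermittency? *Philosophical Transactions of the Royal Society A*, 357:2495–2509, 1999.
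5. X. Chen and T. M. Christensen. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics*, 188:447–465, 2015.
6. A. Chernikov and A. Mennen. Combinatorial properties of non-archimedean convex sets. arXiv:2109.04591, 2021.
7. T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.
8. M. N. Do and M. Vetterli. The finite ridgelet transform for image representation. *IEEE Transactions on Image Processing*, 12(1):16–28, 2003.
9. L.-A. Gottlieb, A. Kontorovich, and E. Mossel. VC bounds on the cardinality of nearly orthogonal function classes. arXiv:1007.4915, 2010.
10. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.
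11. D. P. K. Lun, T. C. Hsung, and T. W. Shen. Orthogonal discrete periodic Radon transform. Part I: Theory and realization. *Signal Processing*, 83(5):941–955, 2003.
12. J. Matoušek. *Geometric Discrepancy: An Illustrated Guide.* Springer-Verlag, Berlin, 1999.
13. S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152:37–55, 2003.
14. P. Monsky. On dividing a square into triangles. *American Mathematical Monthly*, 77:161–164, 1970.
15. N. H. Mustafa. A note on the size-sensitive packing lemma. arXiv:1509.04020, 2015.
16. W. K. Newey. Convergence rates and asymptotic normality for series estimators. *Journal of Econometrics*, 79:147–168, 1997.
17. D. Nolan and D. Pollard. U-processes: Rates of convergence. *Annals of Statistics*, 15(2):780–799, 1987.
18. A. M. Olevskii. *Fourier Series with Respect to General Orthogonal Systems.* Springer-Verlag, Berlin, 1975.
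19. H. Qiao, N. S. V. Rao, and V. Protopopescu. PAC learning using Nadaraya-Watson estimator based on orthonormal systems. Report CONF-971067--1, Oak Ridge National Laboratory, 1997.
20. J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.
21. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer-Verlag, New York, 1996.
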